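# How much misspecification can density averaging remove?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Density model averaging fits several models separately by maximum likelihood and mixes the fits. Existing theory compares estimated weights with the best weights. We ask how good the best weights can be. We consider models closed under flattening, that is, under raising a density to a power slightly below one and renormalizing. They include regular exponential families with a common base measure. Under a moment condition on the true log density and a weak tail condition on the fits, averaging can at best square the approximation error. If the best model has Kullback–Leibler error $\delta$, every average has error at least $\delta^2/\{2V+o(1)\}$ as $\delta\to0$, where $V>0$ is the variance of the true log density. The number of models plays no role. For a bounded density on a non-atomic probability space, we find the exact lower bound at every level $\delta$. On a finite sample space, we show that wrong exponential families can average to some positive true density if and only if they have no common member. We also give a finite-sample bound, a semiparametric extension, and examples in which the square is attained.

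*Key words and phrases:* Density averaging, Entropy, Exponential family, Kullback–Leibler loss, Misspecification.

## 1. Introduction

A parametric density model rarely describes all the features of a data set, and different models miss different features. It is therefore attractive to fit several models and combine them. Hall and Mitchell (2007) and Geweke and Amisano (2011) chose the combination weights by the logarithmic score. Lin, Liao, Lu, You and Zou (hereafter Lin et al.) developed density model averaging (DMA), in which each candidate is fitted to the whole sample by maximum likelihood and the weights minimize an information criterion. They proved that DMA asymptotically attains the smallest Kullback–Leibler (KL) loss available from any weights. Oracle inequalities for combining densities can be found in Yang (2000), Dalalyan and Sebbar (2018) and Compton et al. (2026).

These results do not say how small the loss of the best weights is. For DMA this is a real issue. Unlike the components of a finite mixture model, each candidate is fitted as if it had to explain all the data. Can such fits, all of them wrong, average to the truth? If not, how much of their error can be removed? The questions also matter for the theory of Lin et al., whose Conditions (C.6) and (C.10) assume lower bounds on the error of the best average.

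Two lines of earlier work are closest to ours. The first is qualitative. A nontrivial linear pool of calibrated forecasts is not calibrated (Ranjan and Gneiting, 2010; Gneiting and Ranjan, 2013). Rahaman and Thiery (2021) explained the under-confidence of ensembles by the concavity of entropy, and we use the same idea as our starting point. The second line computes the gain in particular schemes. For nested linear regressions, Peng and Yang (2022) found that the gain over selection is at most a constant factor. For averaged shifted histograms (Scott, 1985) and certain purely random forests (Arlot and Genuer, 2014), the squared bias of the average can be of the order of the square of that of one member. These calculations depend on smoothness and on the specific partitions. To our knowledge, it has not been shown that squaring is a general limit.

We prove that it is, for models closed under flattening and under two weak integrability conditions. The bound holds for any number of models, any dimensions and any weights, without smoothness. For a bounded density on a non-atomic probability space, we determine the smallest possible error of the average exactly, as a function of the error of the best model.

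We then ask when wrong models can average to the truth. For exponential families on a finite sample space, this is possible precisely when the families have no common member. The proof identifies the recoverable densities with the steady states of a chemical reaction network. We further show that, under the conditions of our lower bound, the parametric and kernel biases in semiparametric averaging cannot cancel. Finally, for smooth densities on the circle, we show that averaging shifted piecewise log-polynomial fits attains the square for every polynomial degree.

Section 2 sets up the framework, Section 3 states the general results, and Section 4 gives the examples. Section 5 concludes. The proofs are in the Supplementary Material that follows it.

## 2. The framework of density averaging

Let $X_1,\dots,X_n$ be independent with density $g$ relative to a $\sigma$-finite measure $\mu$ on $\mathcal X$. Integrals are with respect to $\mu$ unless indicated otherwise. Write
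$$KL(g,f)=\int g\log\frac gf,\qquad H(f)=-\int f\log f .$$

Let $\mathcal F_1,\dots,\mathcal F_M$ be the candidate models. Denote by $f_m$ a minimizer of $KL(g,\cdot)$ over $\mathcal F_m$, and by $\hat f_m$ a maximum likelihood estimator in $\mathcal F_m$. For $w$ in $\mathcal W=\{w\in[0,1]^M:\sum_m w_m=1\}$, the theoretical average and the averaging estimator are
$$f_w=\sum_m w_mf_m,\qquad \hat f_w=\sum_m w_m\hat f_m .$$
Following Lin et al., put $KL^*(w)=KL(g,f_w)$, $KL(w)=KL(g,\hat f_w)$ and $\xi=\inf_{w\in\mathcal W}KL^*(w)$.

The approximation error of model $m$ and its excess training loss are
$$\delta_m=KL(g,f_m),\qquad \hat\delta_m=-n^{-1}\sum_{i=1}^n\log\hat f_m(X_i)-H(g).$$
Let $\delta_*=\min_m\delta_m$, and define the average error and the diversity of the fits by
$$\delta(w)=\sum_m w_m\delta_m,\qquad S(w)=\sum_{m:w_m>0}w_mKL(f_m,f_w).$$
The sample versions $\hat\delta(w)$ and $\hat S(w)$ use $\hat\delta_m$, $\hat f_m$ and $\hat f_w$. Clearly $\xi\le\delta_*$. Our aim is an inequality in the other direction.

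We say that a model $\mathcal F$ is **closed under flattening** if, for each $f\in\mathcal F$ and all $s<1$ sufficiently close to one,
$$\int f^s<\infty\quad\text{and}\quad f^s\Big/\int f^s\in\mathcal F .$$

This holds for every exponential family $\exp\{\theta'T-A(\theta)\}$ with base measure $\mu$ and open natural parameter space. With Lebesgue measure, it holds for the normal, log-normal, exponential and gamma models used by Lin et al. It also holds for histograms with finitely many bins, log-concave densities, and Student's $t$ with unknown scale and degrees of freedom. It is preserved by unions, so knots, partitions and graphs may be estimated. If several regular exponential families have a common member, that member can be taken as $\mu$. The Cauchy, Gompertz and normal mixture candidates of Lin et al. are not closed under flattening with respect to Lebesgue measure.

## 3. Limits of density model averaging

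### 3.1 Parametric density model averaging

#### 3.1.1 The smallest attainable loss

We use three conditions. In them, "the fits" means the $f_m$ for statements about $KL^*(w)$, and the $\hat f_m$ for statements about $KL(w)$.

**Condition (C.1).** Each $\mathcal F_m$ is closed under flattening. The fits exist and have finite expected or empirical log-likelihood, respectively.

**Condition (C.2).** $\int g\log^2g<\infty$. We write $V=\operatorname{Var}\{\log g(X_1)\}$.

**Condition (C.3).** There are a positive density $\pi$ and a constant $B$ such that every fit $f$ satisfies $\int f\tau^3\le B$, where $\tau=\max(0,-\log\pi)$.

Condition (C.1) is the only structural assumption. Condition (C.2) holds for every bounded density when $\mu$ is finite. Condition (C.3) is automatic when $\mu$ is finite. On $\mathbb R^d$ it follows from a uniform bound on $\int f(x)\log^3(2+\|x\|)\,dx$.

**Theorem 1.** *Under Conditions (C.1)–(C.3), there is a bounded nondecreasing function $\eta\ge0$, depending only on $(g,\pi,B)$ and with $\eta(z)\to0$ as $z\to0$, such that for all $M$ and $w\in\mathcal W$,*
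$$\{\delta(w)+S(w)\}^2\le\{2V+\eta(KL^*(w))\}\,KL^*(w).\tag{3.1}$$
*In particular,*
$$\delta_*^2\le\{2V+\eta(\delta_*)\}\,\xi .\tag{3.2}$$
*Likewise, for every sample and every $w$ with $KL(w)<\infty$,*
$$\{\hat\delta(w)+\hat S(w)\}_+^2\le\{2V+\eta(KL(w))\}\,KL(w).\tag{3.3}$$

Theorem 1 says that averaging can at best square the approximation error. The reason is that each fit has entropy at least $H(g)+\delta_m$, and mixing raises entropy further. The errors of different models therefore share one direction in which they cannot cancel.

**Remark 1.** For a fixed collection satisfying our conditions, $\xi=0$ if and only if some candidate is correct. This is so even when $g$ is a mixture of members of the candidate models. Thus Condition (C.6) of Lin et al. holds for such a collection as soon as every candidate is wrong.

**Remark 2.** Inequality (3.3) holds sample by sample. The weights and the models may therefore depend on the data, and the weights may even depend on $g$. The inequality is informative when the average training loss exceeds $H(g)$. It does not limit the variance reduction obtained by averaging overfitted models.

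We next find the best possible bound. Let $W$ be Lambert's function, defined by $W(y)e^{W(y)}=y$ for $y\ge0$. When $\mu$ is finite, put
$$q_b=\frac{e^{W(bg)}}{\int e^{W(bg)}},\qquad b>0 .$$
Let $\Psi(\delta)$ be the infimum of $\xi$ over all finite collections that satisfy Condition (C.1) and have $\delta_*\ge\delta$.

**Theorem 2.** *Let $\mu$ be a non-atomic probability measure, and let $g$ be bounded with $V>0$. Put $D=KL(g,1)$. For every $0<\delta<D$ there is a $b>0$ with $H(q_b)=H(g)+\delta$, and*
$$\Psi(\delta)=KL(g,q_b).$$
*The infimum is approached with two candidates, the uniform density and a one-parameter exponential family. Moreover, $\Psi(\delta)/\delta^2\to1/(2V)$ as $\delta\to0$.*

Theorem 2 shows that the exponent and the constant in (3.2) are optimal for every such $g$. The range of $\delta$ is natural, since a model containing the uniform density has error at most $D$.

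**Remark 3.** The extremal pair in Theorem 2 includes a fit that nearly vanishes on a small set. For regular fits the bound is four times larger. Suppose that $V>0$ and $\max_m\sup|f_m/g-1|\to0$. The identity
$$\sum_mw_m\int\frac{(f_m-g)^2}g=\sum_mw_m\int\frac{(f_m-f_w)^2}g+\int\frac{(f_w-g)^2}g$$
gives $\delta(w)=\{1+o(1)\}\{S(w)+KL^*(w)\}$. Then (3.1) yields $KL^*(w)\ge\{2/V+o(1)\}\delta(w)^2$.

#### 3.1.2 Exact recovery by wrong models

We now drop Condition (C.1). Let $\mathcal X$ be finite, with counting measure, and let $\mathcal F_m$ consist of all densities of the form
$$h_m(x)\exp\{\theta_m'T_m(x)\}.\tag{3.4}$$
Here $h_m>0$ is arbitrary and the first coordinate of $T_m$ equals one. For positive $g$, the projection $f_m$ is the unique member of $\mathcal F_m$ with $\int(g-f_m)T_m=0$.

**Theorem 3.** *For the models (3.4) on a finite sample space, the following hold.*

*(i) For every $w$ with positive entries, there is a positive density $g$ such that $f_w=g$.*

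*(ii) Suppose that $f_w=g>0$. If a positive function $h$ and members $p_m\in\mathcal F_m$ satisfy $|\log(p_m/h)|\le\varepsilon_m$, then $\delta(w)\le\sum_mw_m\varepsilon_m^2$.*

*(iii) A positive density $g$ and weights $w$ such that $f_w=g$, with $g\notin\mathcal F_m$ whenever $w_m>0$, exist if and only if $\bigcap_m\mathcal F_m$ is empty.*

Theorem 3 identifies a common member as the only obstruction to exact recovery. For example, hierarchical log-linear models for a contingency table all contain the uniform distribution, so averaging wrong ones never gives the truth. Part (ii) adds that the error which can be removed completely is at most the squared separation of the models.

The "only if" half of (iii) has a counterpart in the fixed point theory of averaged Bregman projections (Censor and Reich, 1996). The "if" half needs more than Brouwer's theorem applied to $g\mapsto f_w$, whose fixed points might lie on the boundary of the simplex.

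### 3.2 Extension to semiparametric density averaging

Lin et al. also combine the parametric average with a kernel estimator, in the manner of Olkin and Spiegelman (1987). Let $\mu$ be Lebesgue measure on $\mathbb R^d$, let $K$ be a density with finite entropy, and put $K_h(x)=h^{-d}K(x/h)$. The theoretical semiparametric average is
$$\tilde f=(1-\rho)f_w+\rho\,K_h*g,\qquad0\le\rho\le1 .$$

**Theorem 4.** *Suppose that Conditions (C.1)–(C.3) hold and that $K_h*g$ also satisfies the bound in Condition (C.3). Put $\kappa=\exp[2\{H(K)-H(g)\}/d]$. Then, for a constant $c>0$ depending only on $(g,\pi,B)$,*
$$KL(g,\tilde f)\ge c\Big\{(1-\rho)\delta(w)+\frac{\rho d}2\log(1+\kappa h^2)\Big\}^2 .$$

If $\delta_*>0$, Theorem 4 gives a lower bound of order $(1-\rho+h^2)^2$ for $h\le1$. Hence no choice of $w$ and $\rho$ improves on the order $h^4$ of the squared kernel bias.

Condition (C.1) cannot be omitted. Take the single candidate $\{q\}$ and $0<\rho<1$. The density $g=(1-\rho)\sum_{j\ge0}\rho^jK_h^{*j}*q$ satisfies $\tilde f=g$ at a fixed bandwidth.

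## 4. Examples

### 4.1 Averaged shifted histograms

Let $g$ be standard normal, so that $V=1/2$. Take as candidates the histograms with exponentially decreasing tails on $M$ equally shifted grids of width $b\le1$. Use equal weights and let $M\to\infty$. The ratios $f_m/g$ lie between $e^{-|x|-1/2}$ and $e^{|x|}$, so limits can be taken under the integrals.

The average becomes the density of $X_1+bU$, where $U$ is independent and triangular on $[-1,1]$, with variance $1/6$. Thus
$$\frac{f_w(x)}{g(x)}=E\,e^{bUx-b^2U^2/2}=1+\frac{b^2(x^2-1)}{12}+O\{b^4(1+x^4)e^{|x|}\}.$$
As $b\to0$, both $KL^*(w)$ and $KL(f_w,g)$ are asymptotic to $b^4/144$. For histograms, $H(f_m)=H(g)+\delta_m$. Hence
$$\delta(w)+S(w)=H(f_w)-H(g)=b^2/12-KL(f_w,g)\sim b^2/12 .$$
Both sides of (3.1) are therefore asymptotic to $b^4/144$. At the normal density, the averaged shifted histogram attains the general bound, including its constant.

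### 4.2 Piecewise log-polynomial models

For linear projections, averaging over shifts is known to double the order of approximation (see Coifman and Donoho, 1995). We show that the same happens for maximum likelihood fits, and that no weights can do more.

Let $\mathcal X=\mathbb R/\mathbb Z$ with Lebesgue measure, and fix an integer $r\ge1$. Divide the circle into $k$ equal arcs with endpoints $(j+m/M)/k$, $j=0,\dots,k-1$. Let $\mathcal F_m$ consist of the densities whose logarithm is a polynomial of degree less than $r$ on each arc.

**Theorem 5.** *Let $\log g$ be non-constant with $2r$ continuous derivatives on the circle. Suppose that $k\to\infty$, $k^{4r+1}=O(n)$, $M\ge k^r$ and $\log M=O(\log n)$. Then there are constants $c,C>0$ such that, with probability tending to one, all the $\hat f_m$ exist and*
$$ck^{-2r}\le\min_mKL(g,\hat f_m)\le Ck^{-2r},\qquad\inf_{w\in\mathcal W}KL(w)\ge ck^{-4r}.$$
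*For equal weights, $KL(w)=O_p(k^{-4r})$.*

Theorem 5 shows that the loss of the best average is exactly of the order of the squared loss of the best candidate. With $k\asymp n^{1/(4r+1)}$, equal weights attain $n^{-4r/(4r+1)}$, the usual optimal rate for smoothness $2r$. Selection from the same candidates gives only $n^{-2r/(4r+1)}$.

## 5. Conclusion

For models closed under flattening, and under weak integrability conditions, separate fitting places a sharp limit on density averaging: the approximation error can be squared, but no more. For exponential families on a finite sample space, exact recovery by wrong models is possible precisely when the models have no common member.

Two questions remain open. One is the attainable error when normal mixtures or Cauchy models are among the candidates. The other is how much can be gained by raising the average to a fitted power, which acts on the excess entropy behind Theorem 1.

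## Supplementary Material

### S1. Two lemmas

**Lemma 1.** *Under Condition (C.1), with $H(g)$ finite,*
$$H(f_w)-H(g)\ge\delta(w)+S(w),\qquad H(\hat f_w)-H(g)\ge\hat\delta(w)+\hat S(w).$$

*Proof.* Let $P$ be the true or the empirical distribution, and let $f$ be the corresponding fit in one model. Put $Z_s=\int f^s$. For $s<1$ near one, $f^s/Z_s$ belongs to the model, so $sP\log f-\log Z_s\le P\log f$. Hence
$$-P\log f\le\frac{\log Z_s}{1-s}\le\frac{Z_s-1}{1-s}=\int_{f>0}f\,\frac{f^{s-1}-1}{1-s}.$$
As $s\uparrow1$, the last integrand decreases to $-f\log f$. By monotone convergence, $-P\log f\le H(f)<\infty$. That is, $H(f_m)\ge H(g)+\delta_m$ and $H(\hat f_m)\ge H(g)+\hat\delta_m$.

For $w_m>0$ we have $-\int f_m\log f_w=H(f_m)+KL(f_m,f_w)$, and the last term is at most $\log(1/w_m)$. Summing gives $H(f_w)=\sum_mw_mH(f_m)+S(w)$. The same identity holds for $\hat f_w$. ∎

The next lemma bounds an entropy difference by the KL distance. Reeb and Wolf (2015) proved a related worst-case bound in finite dimensions.

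**Lemma 2.** *Under Condition (C.2), there is a function $\eta$ as in Theorem 1 such that every density $f$ with $\int f\tau^3\le B$ and $z=KL(g,f)<\infty$ satisfies*
$$\{H(f)-H(g)\}_+^2\le\{2V+\eta(z)\}z .$$

*Proof.* We use the inequality
$$-a\log a\le-a\log a'+a'-a,\qquad a\ge0,\ a'>0.\tag{S.1}$$
Taking $a'=\pi$ shows that $H(f)$ is well defined and at most $\int f\tau\le B^{1/3}$. So $\{H(f)-H(g)\}_+^2/z$ is bounded for $z>1$. The case $z=0$ is trivial.

Let $0<z\le1$ and fix $\gamma\in(0,1)$. With $\varphi(y)=y-1-\log y$,
$$z=\int_{g>0}g\,\varphi(f/g)+\int_{g=0}f .$$
For $|y-1|\le\gamma$ we have $\varphi(y)\ge(y-1)^2/\{2(1+\gamma)\}$. For other $y$ we have $y+1\le C_\gamma\varphi(y)$, with a constant $C_\gamma\ge1$. Therefore the set $A=\{g>0,\ |f/g-1|\le\gamma\}$ satisfies
$$\int_A\frac{(f-g)^2}g\le2(1+\gamma)z,\qquad\int_{A^c}(f+g)\le C_\gamma z.\tag{S.2}$$

Apply (S.1) with $a'=g$ on $A$ and $a'=z\pi$ on $A^c$. This gives
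$$H(f)-H(g)\le\int_A(g-f)(\log g+1)+\int_{A^c}g\log g+\int_{A^c}f\{\log(1/z)+\tau\}+z .$$
We bound the three integrals in turn.

For the first, write $\log g+1=\{\log g+H(g)\}+\{1-H(g)\}$ and note that $\int_A(g-f)=\int_{A^c}(f-g)$. By Cauchy–Schwarz and (S.2), the first integral is at most
$$\{2(1+\gamma)Vz\}^{1/2}+|1-H(g)|\,C_\gamma z .$$

The second is at most $\{C_\gamma z\,\omega(C_\gamma z)\}^{1/2}$, where $\omega(t)=\sup\{\int_Eg\log^2g:\int_Eg\le t\}$. By Condition (C.2), $\omega$ is bounded and $\omega(t)\to0$ as $t\to0$.

By Hölder's inequality, the third is at most $C_\gamma z\log(1/z)+B^{1/3}(C_\gamma z)^{2/3}$.

Thus $\{H(f)-H(g)\}_+^2/z$ is bounded uniformly in $f$, and it is at most $2(1+\gamma)V+o(1)$ uniformly as $z\to0$. Let $\eta(x)$ be the supremum of the positive part of $\{H(f)-H(g)\}_+^2/z-2V$ over all admissible $f$ with $0<z\le x$, taken to be zero if there are none. Since $\gamma$ is arbitrary, $\eta(x)\to0$ as $x\to0$. ∎

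### S2. Proofs of Theorems 1 and 4

*Proof of Theorem 1.* The bound in Condition (C.3) is preserved by averaging. Lemmas 1 and 2 therefore give (3.1) and (3.3). Since $\xi\le\delta_*$, the infimum defining $\xi$ may be restricted to weights with $KL^*(w)\le\delta_*$. For these weights, (3.1) gives $\delta_*^2\le\{2V+\eta(\delta_*)\}KL^*(w)$, and (3.2) follows. ∎

*Proof of Theorem 4.* The entropy power inequality (Stam, 1959; Lieb, 1978) states that
$$e^{2H(p*q)/d}\ge e^{2H(p)/d}+e^{2H(q)/d}$$
for densities $p,q$ on $\mathbb R^d$, whenever the three entropies exist. The entropy of $K_h*g$ exists by the first step in the proof of Lemma 2. Since $H(K_h)=H(K)+d\log h$,
$$H(K_h*g)-H(g)\ge\frac d2\log(1+\kappa h^2).$$
By the concavity of $H$ and Lemma 1,
$$H(\tilde f)-H(g)\ge(1-\rho)\delta(w)+\frac{\rho d}2\log(1+\kappa h^2).$$
Now apply Lemma 2, with $c=1/(1+2V+\sup\eta)$. ∎

### S3. Proof of Theorem 2

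Here $H(g)=-D$ and $H(f)\le0$ for every density $f$. Lemma 2 applies to all densities, with $\pi=1$. Define
$$\Phi(t)=\inf\{KL(g,f):H(f)\ge H(g)+t\},\qquad0\le t\le D .$$
This function is finite and convex, and hence continuous on $(0,D)$. By Lemma 1, $\Psi(\delta)\ge\Phi(\delta)$.

For $0<t<D$, the density $f=(1-t/D)g+t/D$ is feasible by the concavity of $H$. Strict convexity of $-\log$ gives $KL(g,f)<t$. Therefore
$$\Phi(t)<t.\tag{S.3}$$

*Step 1: the minimizer.* The Lambert function arises here as it does for Jeffreys centroids (Nielsen, 2013). Put $q=q_b$, $Z=\int e^{W(bg)}$ and $\lambda=Z/b$. The density $q$ is bounded and bounded away from zero, and
$$g/q=\lambda W(bg)=\lambda(\log q+\log Z).$$
For any density $f$ with finite entropy,
$$KL(g,f)-KL(g,q)\ge\int\frac gq(q-f)=\lambda\int(q-f)\log q\ge\lambda\{H(f)-H(q)\}.\tag{S.4}$$
The first inequality uses $\log y\ge1-1/y$, and the second uses $KL(f,q)\ge0$. Thus $q_b$ attains $\Phi(t)$ whenever $H(q_b)=H(g)+t$.

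The map $b\mapsto H(q_b)$ is continuous. As $b\to0$, $q_b\to1$ uniformly, so $H(q_b)-H(g)\to D$. As $b\to\infty$, we have $\lambda\le\|g\|_\infty/W(b\|g\|_\infty)\to0$. Taking $f=g$ in (S.4) gives $KL(g,q_b)\le\lambda D\to0$, so $\limsup H(q_b)\le H(g)$ by Lemma 2. Hence $H(q_b)-H(g)$ takes every value in $(0,D)$.

*Step 2: two models approach the bound.* Fix $t\in(\delta,D)$, and let $q$ be the minimizer from Step 1 for $\Phi(t)$. Take a set $A\subset\{g>0\}$ of small positive measure. For $0<\varepsilon\le1$, put
$$p=q\,(1_{A^c}+\varepsilon1_A)/N,$$
where $N\le1$ is the normalizing constant. As $\mu(A)\to0$, we have $N\to1$ and $H(p)\to H(g)+t$, uniformly in $\varepsilon$. Also
$$KL(g,p)=\Phi(t)+\log(1/\varepsilon)\int_Ag+\log N .$$

For fixed $A$, the difference $KL(g,p)-\{H(p)-H(g)\}$ is continuous in $\varepsilon$. It is negative at $\varepsilon=1$ by (S.3), and it tends to infinity as $\varepsilon\to0$. Choose $\varepsilon$ so that it vanishes. Then $\int g\log p=\int p\log p$, which is the likelihood equation at $\theta=1$ in the exponential family
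$$\mathcal F_1=\Big\{p^\theta\Big/\int p^\theta:\theta\in\mathbb R\Big\}.$$
The expected log-likelihood is concave in $\theta$, so $f_1=p$. Moreover, $\delta_1=H(p)-H(g)>\delta$ when $\mu(A)$ is small.

Let $\mathcal F_2=\{1\}$, so that $\delta_2=D>\delta$. Both models satisfy Condition (C.1). With $w=(1-v,v)$ and $0<v<1$, we have $f_w\ge(1-v)q$ on $A^c$ and $f_w\ge v$ on $A$. Hence
$$KL^*(w)\le\Phi(t)-\log(1-v)+\log(\|q\|_\infty/v)\int_Ag .$$
Let $\mu(A)\to0$, then $v\to0$, and then $t\downarrow\delta$. This proves $\Psi(\delta)\le\Phi(\delta)$.

*Step 3: small $\delta$.* Lemma 2 and (S.3) give $\liminf\Phi(\delta)/\delta^2\ge1/(2V)$. Conversely, let $\ell$ be bounded with $\int g\ell=0$ and $\int g\ell\log g>0$. For $f=g(1-s\ell)$ and small $s>0$,
$$KL(g,f)=\frac{s^2}2\int g\ell^2+O(s^3),\qquad H(f)-H(g)=s\int g\ell\log g+O(s^2).$$
Therefore
$$\limsup_{\delta\to0}\frac{\Phi(\delta)}{\delta^2}\le\frac{\int g\ell^2}{2(\int g\ell\log g)^2}.$$
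As $\ell\to\log g+H(g)$ in $L^2(g)$, the right side tends to $1/(2V)$. ∎

### S4. Proof of Theorem 3

We use the following consequence of Theorem 1 of Boros (2019), which gives a positive steady state for every weakly reversible mass-action system. That theorem allows real exponents, and its source lists earlier special cases.

> Let $y_1,\dots,y_L$ be distinct points of $\mathbb R^N$. Let $\kappa_{ij}\ge0$, $i\ne j$, satisfy $\kappa_{ij}>0$ if and only if $\kappa_{ji}>0$. Then there is a $\theta\in\mathbb R^N$ with $\sum_{i\ne j}\kappa_{ij}e^{\theta'y_i}(y_j-y_i)=0$.

*Part (i).* We may assume $M\ge2$. Write $\theta=(\theta_1',\dots,\theta_M')'$. Let $y_{m,x}$ have $m$th block $T_m(x)$ and all other blocks zero. For each $x$ and each $j\ne m$, assign the rate $w_mw_jh_m(x)$ to the ordered pair $(y_{m,x},y_{j,x})$. If some points coincide, identify them and add the corresponding rates. The two points in a pair are distinct, since the first coordinate of $T_m$ is one. Every pair occurs together with its reverse.

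Take $\theta$ from the quoted result, and put $\phi_m=h_m\exp(\theta_m'T_m)$ and $G=\sum_jw_j\phi_j$. The $m$th block of the steady state equation reads
$$0=\sum_x\sum_{j\ne m}w_mw_j\{\phi_j(x)-\phi_m(x)\}T_m(x)=w_m\int(G-\phi_m)T_m .$$
Its first coordinate shows that every $\phi_m$ has the same total mass as $G$. Divide by this mass. Then $g=G/\int G$ is a positive density, its projections are $f_m=\phi_m/\int G$, and $f_w=g$.

*Part (ii).* Put $J_m=\int(g-f_m)\log(g/f_m)=\delta_m+KL(f_m,g)$. Since $\log(f_m/p_m)$ is linear in $T_m$, it has the same mean under $g$ and $f_m$. Hence
$$J_m=\int(g-f_m)\log\frac gh+\int(g-f_m)\log\frac h{p_m}.$$
The weighted sum of the first terms is zero, because $f_w=g$. Pinsker's inequality gives $\int|g-f_m|\le J_m^{1/2}$. Thus
$$\sum_mw_mJ_m\le\sum_mw_m\varepsilon_mJ_m^{1/2}\le\Big(\sum_mw_m\varepsilon_m^2\Big)^{1/2}\Big(\sum_mw_mJ_m\Big)^{1/2}.$$
Since $\delta_m\le J_m$, the claim follows.

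*Part (iii).* If $h$ is a common member, apply (ii) with $p_m=h$ and $\varepsilon_m=0$. Then $f_w=g$ forces $\delta_m=0$ whenever $w_m>0$.

If there is no common member, take $g$ from (i) with equal weights. The set $I=\{m:g\notin\mathcal F_m\}$ is nonempty, and $f_m=g$ for $m\notin I$. Therefore $g=|I|^{-1}\sum_{m\in I}f_m$. ∎

### S5. Proof of Theorem 5

Put $u=\log g$ and $b=1/k$. On the arc $[a,a+b)$, write $x=a+by$ and $T(y)=(1,y,\dots,y^{r-1})'$. All $O(\cdot)$ terms below are uniform in $a$, $y$ and $m$.

*Step 1: the projections.* The map $\Lambda(\theta)=\int_0^1Te^{\theta'T}dy$ is the gradient of a smooth function with positive definite Hessian. It is therefore a diffeomorphism onto an open set. Let $\Theta_0=\{(t,0,\dots,0)':|t|\le\|u\|_\infty\}$. By compactness, $\Lambda^{-1}$ is uniformly bounded and Lipschitz on balls of some fixed radius centered in $\Lambda(\Theta_0)$.

Let $\theta_a^0$ be the coefficient vector of the Taylor polynomial of degree $r-1$ of $v_a(y)=u(a+by)$. It lies within $O(b)$ of $\Theta_0$, and
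$$\nu_a:=\int_0^1T(y)g(a+by)\,dy=\Lambda(\theta_a^0)+O(b^r).$$
Hence $\theta_a=\Lambda^{-1}(\nu_a)=\theta_a^0+O(b^r)$ for large $k$. The function equal to $\exp(\theta_a'T)$ on each arc matches the moments of $g$, including total mass, so it is $f_m$. In particular,
$$e_a:=\theta_a'T-v_a=O(b^r).$$

Since $u$ is periodic and non-constant, $|u^{(r)}|$ is bounded away from zero on some interval. On the arcs inside that interval, $v_a$ differs from a polynomial of degree less than $r$ by $b^ru^{(r)}(a)y^r/r!+O(b^{r+1})$. So $\int_0^1e_a^2\ge cb^{2r}$ on those arcs. For densities bounded above and away from zero, the KL distance is comparable to the squared $L^2$ distance. It follows that $\delta_m\asymp b^{2r}$, uniformly in $m$.

*Step 2: the estimators.* Let
$$\Delta_a=\frac1{nb}\sum_{i:X_i\in[a,a+b)}T\Big(\frac{X_i-a}b\Big)-\nu_a .$$
Then $E\Delta_a=0$ and $E\|\Delta_a\|^2\le Ck/n$. Bernstein's inequality and a union bound over the $kM$ arcs give
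$$\max_a\|\Delta_a\|^2=O_p(k\log n/n)=o_p(b^{2r}).$$
Thus, with probability tending to one, $\hat f_m$ exists and has coefficients $\Lambda^{-1}(\nu_a+\Delta_a)$ on each arc. On this event, all fits are uniformly bounded above and away from zero, and
$$|\hat f_m-f_m|\le C\|\Delta_a\|\quad\text{on }[a,a+b).\tag{S.5}$$
Together with Step 1, this proves the bounds for $\min_mKL(g,\hat f_m)$.

*Step 3: the lower bound.* Let $P_n$ and $P$ be the empirical and true distributions. By moment matching, $P_n\log(\hat f_m/f_m)=KL(\hat f_m,f_m)$. Hence
$$\hat\delta_m=\delta_m-(P_n-P)\log f_m-KL(\hat f_m,f_m).$$
By Hoeffding's inequality, the middle term is $O_p\{(\log n/n)^{1/2}\}$ uniformly in $m$. This is $o_p(b^{2r})$ because $k^{4r+1}=O(n)$. The last term is uniformly $o_p(b^{2r})$ by (S.5). So $\min_m\hat\delta_m\ge cb^{2r}$ with probability tending to one. The models satisfy Conditions (C.1)–(C.3), and (3.3) gives $\inf_wKL(w)\ge c'b^{4r}$.

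*Step 4: the upper bound.* Let $\Pi_a$ be the orthogonal projection onto polynomials of degree less than $r$ in $L^2([0,1],g(a+by)dy)$. Its Gram matrix has a uniformly bounded inverse. The moment equations
$$\int_0^1T\,g(a+by)(e^{e_a}-1)\,dy=0$$
give $\Pi_ae_a=O(b^{2r})$. Also $(I-\Pi_a)e_a=-(I-\Pi_a)v_a$. Therefore
$$f_m(a+by)-g(a+by)=-R(a,y)+O(b^{2r}),$$
where
$$R(a,y)=g(a+by)\{(I-\Pi_a)v_a\}(y).$$

In $R$, we may replace $v_a$ by its Taylor remainder
$$\frac{b^ry^r}{(r-1)!}\int_0^1(1-t)^{r-1}u^{(r)}(a+tby)\,dt .$$
Since $u$ has $2r$ continuous derivatives, it follows that $\partial_a^jR=O(b^r)$ for $0\le j\le r$, and that $\partial_yR=O(b^r)$. By orthogonality, $\int_0^1y^jR(a,y)\,dy=0$ for all $a$ and all $j<r$. Differentiating this identity in $a$ and using Taylor's formula, we obtain
$$\int_0^1R(x-by,y)\,dy=\sum_{j<r}\frac{(-b)^j}{j!}\int_0^1y^j\,\partial_a^jR(x,y)\,dy+O(b^{2r})=O(b^{2r}).$$

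Fix $x$. As $m$ varies, the position $y$ of $x$ within its arc runs through a grid of spacing $1/M$, and $a=x-by$. For equal weights, the Riemann sum differs from the last integral by $O(b^r/M)=O(b^{2r})$. Thus $\|f_w-g\|_\infty=O(b^{2r})$.

Finally, by convexity and (S.5),
$$\int(\hat f_w-f_w)^2\le\frac C{kM}\sum_a\|\Delta_a\|^2=O_p(k/n),$$
where the sum is over all $kM$ arcs. Hence $KL(w)=O_p(k^{-4r}+k/n)=O_p(k^{-4r})$. ∎

## References

Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.

Boros, B. (2019). Existence of positive steady states for weakly reversible mass-action systems. *SIAM Journal on Mathematical Analysis*, 51:435–449.

Censor, Y. and Reich, S. (1996). Iterations of paracontractions and firmly nonexpansive operators with applications to feasibility and optimization. *Optimization*, 37:323–339.

Coifman, R. R. and Donoho, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics*. Springer, New York.

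Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Dalalyan, A. S. and Sebbar, M. (2018). Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Mathematical Statistics and Learning*, 1:1–35.

Geweke, J. and Amisano, G. (2011). Optimal prediction pools. *Journal of Econometrics*, 164:130–141.

Gneiting, T. and Ranjan, R. (2013). Combining predictive distributions. *Electronic Journal of Statistics*, 7:1747–1782.

Hall, S. G. and Mitchell, J. (2007). Combining density forecasts. *International Journal of Forecasting*, 23:1–13.

Lieb, E. H. (1978). Proof of an entropy conjecture of Wehrl. *Communications in Mathematical Physics*, 62:35–41.

Lin, P., Liao, J., Lu, Z., You, K., and Zou, G. Optimal averaging estimation for density functions. *Statistica Sinica*, doi:10.5705/ss.202022.0410.

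Nielsen, F. (2013). Jeffreys centroids: A closed-form expression for positive histogram clustering and a guaranteed tight approximation for frequency histograms. *IEEE Signal Processing Letters*, 20:657–660.

Olkin, I. and Spiegelman, C. H. (1987). A semiparametric approach to density estimation. *Journal of the American Statistical Association*, 82:858–865.

Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. *Journal of Econometrics*, 229:246–262.

Rahaman, R. and Thiery, A. H. (2021). Uncertainty quantification and deep ensembles. *Advances in Neural Information Processing Systems*, 34.

Ranjan, R. and Gneiting, T. (2010). Combining probability forecasts. *Journal of the Royal Statistical Society, Series B*, 72:71–91.

Reeb, D. and Wolf, M. M. (2015). Tight bound on relative entropy by entropy difference. *IEEE Transactions on Information Theory*, 61:1458–1473.

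Scott, D. W. (1985). Averaged shifted histograms: Effective nonparametric density estimators in several dimensions. *Annals of Statistics*, 13:1024–1040.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112.

Yang, Y. (2000). Mixing strategies for density estimation. *Annals of Statistics*, 28:75–87.
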